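# EXACT MINIMAX RECOVERY FOR ROBUST MIXED LINEAR REGRESSION WITH ARBITRARY COVARIATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Efficient algorithms for mixed linear regression (MLR) with noise and response outliers rely on Gaussian or otherwise well-spread covariates, and their error bounds are sharp at best up to constants. We remove the covariate assumption and determine the exact constant. Fix the number of components and any compact class of mixing weights, noise laws, and outlier probabilities, with weights bounded below. Let $\omega$ be the minimax error for locating the components when there are no covariates and the response law is known exactly. No estimator can guarantee less than $\omega$. For every fixed $\delta>0$, we give an online algorithm, CORAL (Christoffel Online Regression with Abstention Layers), that predicts all component responses with error $\omega+\delta$ in polynomial time, even when an adversary chooses the covariates. Consistency and the breakdown point are therefore governed entirely by a univariate mixture problem. For two components with noise bounded by $\sigma$, the optimal error is exactly $\sigma$ whenever outliers are rarer than the smaller component. For one component with Gaussian noise, it is exactly Huber's bias of the median. The exponent of the running time depends on the model and on $\delta$.

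## 1 INTRODUCTION

In mixed linear regression, each response is generated by one of $k$ unknown linear functions, and the data do not say which. Responses also carry noise, and some are replaced by arbitrary values. The basic question is how accurately an efficient algorithm can recover the components, and what it must assume in order to do so.

Anonymous (2027) gives an end-to-end answer for two components and standard Gaussian covariates. With nearly linear sample size and a sufficiently small outlier fraction, the SARP-P iteration reaches error $12u/\mu$, where $u$ is a noise quantile and $\mu<10^{-5}$. This floor does not vanish when outliers are absent. That paper leaves more components and general covariates open.

Both extensions meet the same obstacle. Spectral initialization uses Gaussian identities, and for arbitrary covariates it is NP-hard even to fit two noiseless components (Yi et al., 2014). One can still ask to predict the $k$ component responses at each covariate. But a covariate may never recur, each observation shows only one component, and the components may be far apart at some covariates and overlap at others.

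We show that these difficulties cost no accuracy in the worst case. A polynomial-time algorithm that sees one response per covariate has the same limiting minimax error as an oracle that is told the entire law of the response at the current covariate. At almost every covariate, the algorithm confines the truth to a few candidates that, up to a small perturbation, could all have produced the same response law.

### 1.1 Related Work

**Mixed regression.** For Gaussian covariates, a long line of work (Yi et al., 2014; Li & Liang, 2018; Diakonikolas & Kane, 2020) has led to learning in time polynomial in both the dimension and $k$ (Cao et al., 2026). Polynomial lifts handle other designs under rank conditions (Vidal et al., 2003; Chaganty & Liang, 2013). These results do not treat outliers.

**Robust mixed regression.** Shen & Sanghavi (2019) and Anonymous (2027) allow response outliers under Gaussian designs. List-decodable regression tolerates a majority of outliers but needs certifiably anti-concentrated covariates (Karmalkar et al., 2019; Raghavendra & Yau, 2020).

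**Distribution-free robust regression.** The closest results concern one component. Diakonikolas et al. (2021) recover a noiseless linear function under Massart outliers. Chen et al. (2021) treat adversarial covariates, sub-Gaussian noise of scale $\sigma$, and outlier probability $\epsilon<0.499$. Their root-mean-square error is $O(\sigma\epsilon\sqrt{\log(1/\epsilon)})$, against a lower bound $\Omega(\sigma\epsilon)$ for Gaussian noise. They also show that bounds independent of the signal range are impossible if the adversary chooses the outlier *positions*. We therefore follow their convention and bound the outlier probability in each round. Particular designs can allow smaller error than the worst case studied here (Diakonikolas et al., 2026).

**Tools.** Measuring difficulty by indistinguishable parameters goes back to Huber (1964) and Donoho & Liu (1991), and testing between convex sets of laws to Le Cam (1986). We use log-determinant updates as in Davis et al. (2007) and a variant of the optimal design of Kiefer & Wolfowitz (1960). Rank comparisons for Christoffel kernels appear in Simon (2009), and clearing the denominators of rational approximations in Beigel et al. (1995). The abstaining layers are in the spirit of Auer (2002) and Li et al. (2008).

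### 1.2 Main Contributions

- Theorem 4.1 gives a polynomial-time algorithm that confines the component responses to a nearly indistinguishable set. It assumes no separation and nothing about the covariates beyond a norm bound. The outlier probability may be close to one.
- Theorem 4.2 identifies the exact limiting minimax risk for every model and every loss in broad classes, and attains it to within any fixed $\delta$. To our knowledge, such an exact result was not known even for one component.
- Section 5 computes the optimal error, the breakdown point, and the condition for consistency in standard models. It also recovers two coefficient vectors under fourth-moment conditions on the design.

SARP-P remains stronger in other respects. Under its Gaussian design it needs only a nearly linear sample, allows worst-case outlier positions, and needs no information about the noise scale.

## 2 PROBLEM FORMULATION

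We describe the response law at one covariate, then the online protocol, and then the benchmark.

Fix $k\ge1$, $q\ge0$, and $h=k+q$. A *state* is $z=(z_1,\dots,z_k,\lambda)\in\mathbb R^h$, with *centers* $z_j$ and an optional *shape* $\lambda\in\mathbb R^q$. Let $E=([k]\times\mathbb R)\sqcup\{\mathrm{out}\}$, and give the probability measures on $E$ the weak topology. A *model* is a nonempty compact set $\mathcal M$ of pairs $(\lambda,M)$, with $M$ a probability measure on $E$, such that:

- each fiber $\mathcal M_\lambda=\{M:(\lambda,M)\in\mathcal M\}$ is convex, possibly empty;
- for some $\alpha>0$, every $M$ satisfies $M(\{j\}\times\mathbb R)\ge\alpha$ for all $j\in[k]$.

To generate a response in state $z$, draw from some $M\in\mathcal M_\lambda$. On the outcome $(j,\xi)$, set $y=z_j+\xi$. On the outcome $\mathrm{out}$, draw $y$ from an arbitrary law. Let $\mathcal P_z$ be the set of all resulting laws of $y$.

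For example, take $q=0$, weights at least $\alpha$, outlier probability at most $\epsilon$, and noise laws obeying the tail envelope of Anonymous (2027):
$$\mathbb P(|\xi|>u\mid j)\le p_{\rm tail}(u)\quad(u\ge0),\qquad p_{\rm tail}(u)\to0\ \text{ as }u\to\infty. \tag{1}$$
This class is convex, closed, and tight, so it is a model. Nonconvex classes are covered too, provided the unknown member is fixed over time. Any compact family of laws on $E$ is a continuous image of the Cantor set. If its weights are at least $\alpha$, the graph of that map is a model with $q=1$.

**Protocol.** Let $d,n,R\ge3$. The unknown $B^*\in\mathbb R^{h\times d}$ has rows of Euclidean norm at most $R$, and $b^*\in[-R,R]^h$. In round $t\le n$, an adversary who knows the past chooses $x_t$ with $\|x_t\|\le1$. The state is
$$z_t=B^*x_t+b^*.$$
The learner sees $x_t$ and makes a prediction. It then sees $y_t$, whose conditional law is any member of $\mathcal P_{z_t}$ that the adversary selects. We require $\mathcal P_{z_t}\neq\emptyset$. Zero rows of $B^*$ give a fixed unknown shape. The learner knows $\mathcal M$, $R$, and $n$.

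**Benchmark.** A finite family of states $Z$ is *confusable* if $\bigcap_{z\in Z}\mathcal P_z\ne\emptyset$. It is *$\delta$-confusable* if moving each member by at most $\delta$ in $\|\cdot\|_\infty$ can make it confusable.

A *loss* is a semialgebraic function $\mathcal L(a,z)\ge0$ of a finite-dimensional prediction $a$ and a state $z$. We require $\mathcal L(0,0)=0$ and that $\mathcal L$ be $1$-Lipschitz in $z$ for $\|\cdot\|_\infty$. The main example is the Hausdorff distance between $\{a_1,\dots,a_k\}$ and $\{z_1,\dots,z_k\}$. Others are the matching distance and the list loss $\max_j\min_l|a_l-z_j|$ for any list length. For an integer $p\ge1$, define
$$\operatorname{val}(Z)=\inf_P\max_{z\in Z}\big(\mathbb E_{a\sim P}\mathcal L(a,z)^p\big)^{1/p},\qquad \omega=\sup_{Z\text{ confusable}}\operatorname{val}(Z). \tag{2}$$
The number $\omega$ involves no covariates, dimension, or sampling.

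**Computation.** We count real arithmetic operations. Solving a semialgebraic problem whose size depends only on $\mathcal M,\mathcal L,\delta,p$ counts as a bounded number of operations. We make no claim about bit complexity.

## 3 CHRISTOFFEL ONLINE RECOVERY

CORAL has three ingredients: fixed tests between states, a predictive measure on states, and a matrix update repeated across layers.

### 3.1 Rational tests

Put $\delta_0=\delta/5$ and $s=\delta_0/(72\sqrt h)$. Partition $\mathbb R^h$ into a grid of cubical *cells* of Euclidean diameter $s$. By Lemma A.1, there is an $L$ such that every $\delta_0$-confusable family meets at most $L$ cells. Set $J=L+1$. Call a tuple of states $\mathbf z=(z^1,\dots,z^J)$ *bad* if it is not $\delta_0$-confusable.

A function of $(\mathbf z,y)$ is *tame* if it is a continuous function on a torus, evaluated at finitely many Cayley transforms $(\ell-\mathrm i)/(\ell+\mathrm i)$ of real linear forms $\ell(\mathbf z,y)$. Proposition B.1 supplies $\tau\in(0,s]$ and tame $w_1,\dots,w_J$ with
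$$\sum_{i=1}^Jw_i(\mathbf z,y)\ge\mathbb I\{\mathbf z\text{ is bad}\}\qquad\text{for all }\mathbf z,y, \tag{3}$$
$$\int w_i(\mathbf z,y)\,d\pi(y)\le0\qquad\text{if }\pi\in\mathcal P_z\text{ and }\|z-z^i\|_\infty\le2\tau. \tag{4}$$

Let $m_0=m_0(L,s/\tau)$ be the integer of Lemma A.3, and set
$$\vartheta=m_0^{-h}/(2J),\qquad\kappa=\vartheta^J/16.$$
By the Stone–Weierstrass theorem, there are real trigonometric polynomials $\widetilde w_i$ in the Cayley transforms with
$$w_i-2\kappa/J\le\widetilde w_i\le w_i-\kappa/J. \tag{5}$$
Let $m\ge1$ bound their total degrees, and let $C_w\ge1$ bound the sum of the moduli of all their coefficients. Write $r=\binom{N+h}{h}$ and $N'=\lfloor N/m_0\rfloor$. Choose $N$ so large that
$$N\ge2C_whm/\kappa,\qquad N'\ge p,\qquad36^{N'}\ge2r^2, \tag{6}$$
and put $\eta=\kappa/(4C_w^2)$. All these objects depend only on $(\mathcal M,\delta,p)$ and are built into the algorithm.

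### 3.2 The predictive measure

Let $v(z)\in\mathbb R^r$ list the monomials of degree at most $N$ in $z$. Let $\Psi(\theta)\in\mathbb R^D$ list those in $\theta/(2R)$, where $\theta=(B,b)$. Thus $D\le(hd+h+1)^N$. Define $A_t$ by $A_t\Psi(\theta)=v(Bx_t+b)$. This matrix has full row rank because $b$ is free.

A *layer* stores a positive definite $D\times D$ matrix $H$, initially $I$. Given $x_t$, it forms $S=A_tH^{-1}A_t^\top$ and computes
$$\mu\in\arg\max\big\{\log\det S_\mu-\operatorname{tr}(S^{-1}S_\mu)\big\},\qquad S_\mu=\int vv^\top d\mu, \tag{7}$$
over probability measures on $[-3R,3R]^h$. By Carathéodory's theorem, $r^2+1$ atoms suffice. The first-order optimality conditions are semialgebraic and of fixed size. Define
$$e(z)=S_\mu^{-1/2}v(z),\qquad K(z)=\|e(z)\|^2,\qquad d\nu=K\,d\mu/r. \tag{8}$$
Here $K$ is the Christoffel polynomial of $\mu$, and $\nu$ is a probability measure. The layer then evaluates
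$$g=\inf_{y\in\mathbb R}\int\sum_i\widetilde w_i(\mathbf z,y)\,d\nu^J(\mathbf z). \tag{9}$$
If $g\ge8\kappa$, it *passes*. Otherwise it *answers* with one point from each *heavy* cell, meaning a cell of $\nu$-mass at least $\vartheta$.

### 3.3 Update and abstention layers

After seeing $y=y_t$, the layer forms
$$f_y(z)=\sum_{i=1}^J\int\widetilde w_i(z^1,\dots,z^{i-1},z,z^{i+1},\dots,z^J,y)\prod_{i'\ne i}d\nu(z^{i'}). \tag{10}$$
Lemma A.2 constructs a symmetric matrix $W$ with $e^\top We\le Kf_y$. The update is
$$H_+=H+A_t^\top\big\{S_\mu^{-1/2}(I+\eta W)S_\mu^{-1/2}-S^{-1}\big\}A_t. \tag{11}$$

**Algorithm 1** CORAL

1. Initialize $\Lambda=\lceil\log_2n\rceil$ layers.
2. In round $t$, give $x_t$ to layers $1,2,\dots$ until one answers.
3. Output that answer $Z_t$. If all layers pass, abstain.
4. Observe $y_t$ and apply (11) in every layer that received $x_t$.

## 4 FINITE-SAMPLE GUARANTEES

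The first theorem does not depend on a loss. The second converts it into an exact minimax statement.

**Theorem 4.1 (Recovery up to confusability).** *Fix a model $\mathcal M$, $\delta\in(0,1)$, and $p\ge1$. There is $C=C(\mathcal M,\delta,p)$ such that CORAL uses at most $d^C\log n$ operations per round and satisfies the following for all $B^*,b^*$ and every adversary.*

*(i) Every output $Z_t$ is nonempty, is $\delta$-confusable, and has at most $C$ elements.*

*(ii) The expected number of abstentions is at most $d^C\log R$.*

*(iii) With $\Delta_t=\min_{z\in Z_t}\|z-z_t\|_\infty$,*
$$\mathbb E\sum_{t\text{ answered}}\Delta_t^p\le\delta^pn+d^C\log R\,\log n.$$

The range $R$ enters only logarithmically, and the abstention bound does not grow with $n$.

**Theorem 4.2 (Exact minimax risk).** *Fix a model, a loss, and $p$. For predictions $a_t$, write $\mathcal R_n=\big(\mathbb E\,\frac1n\sum_t\mathcal L(a_t,z_t)^p\big)^{1/p}$.*

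*(i) For every $\delta\in(0,1)$, there are $C$ and an algorithm using $d^C\log n$ operations per round such that, on every instance,*
$$\mathcal R_n\le\omega+\delta+R\Big(\frac{d^C\log R\,\log n}{n}\Big)^{1/p}. \tag{12}$$

*(ii) For every $\omega'<\omega$, all sufficiently large $R$, and all $d,n$, every algorithm has $\mathcal R_n\ge\omega'$ on some instance, whatever its running time.*

**Proof mechanism.** By (3), some member of a bad tuple is penalized by every response. By (4), the true state is never penalized on average. Exponential weights over coefficient matrices could exploit this, but would take exponential time.

CORAL instead stores a polynomial of fixed degree. Such a polynomial cannot approximate a test across the range $R$. Lemma A.2 shows, however, that a test *multiplied by $K$* has a polynomial minorant with error $O(1/N)$ after normalization, uniformly over all measures $\mu$. A log-determinant potential then shows that $\nu$ rarely produces bad tuples, and that $K$ is $O(r)$ near the truth on average.

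It remains to exclude that $\nu$ concentrates in the wrong place. Lemma A.3 shows that $K$ would then be exponentially large in $N$ near the truth.

**The exponent.** Our $C$ comes from a compactness argument and is not explicit. It cannot be independent of the model unless sparse parities with noise are easy to learn.

To see this, take $x$ uniform on $\{\pm1\}^d$, up to rescaling, and a hidden set of $j$ coordinates. As equally likely components, use the $k=2^{j-1}$ sign vectors on that set with an even number of minus signs. The response law depends on $x$ only through the hidden parity, and the two possible sets of centers are at Hausdorff distance $2$. A parity label flipped with probability $\epsilon$ thus yields a response with outlier probability $\epsilon$. If $\epsilon<(1-\epsilon)/k$, the centers are the atoms of mass above $\epsilon$, so $\omega=0$ and (12) predicts the parity.

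## 5 EXPLICIT CONSEQUENCES

The constants of CORAL are impractical, so we report exact values instead of experiments. Throughout this section, $\mathcal L$ is the Hausdorff distance.

**Corollary 5.1 (Optimal error, breakdown, and consistency).** *For every $p$, the following hold.*

*(i) For $k=1$, noise $N(0,\sigma^2)$, and outlier probability at most $\epsilon<1/2$,*
$$\omega=\sigma\,\Phi^{-1}\Big(\frac1{2(1-\epsilon)}\Big),$$
*where $\Phi$ is the standard normal distribution function.*

*(ii) For $k=2$ under (1), $\omega\le u$ whenever $\epsilon+p_{\rm tail}(u)<\alpha(1-p_{\rm tail}(u))$. For arbitrary noise in $[-\sigma,\sigma]$, $\omega=\sigma$ if $\epsilon<\alpha$, and $\omega=\infty$ if $\alpha\le\min\{\epsilon,1/3\}$.*

*(iii) For every model, $\omega=0$ if and only if the response law determines the set of centers.*

Part (i) closes the logarithmic gap of Chen et al. (2021) for Gaussian noise and gives the exact constant, at the price of an exponent depending on $\epsilon$ and $\delta/\sigma$. Part (ii) shows that, for bounded noise, outliers cost nothing below the breakdown point.

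Part (iii) gives arbitrarily small error, in the absence of outliers, for any $k$ with Gaussian noises of unknown variances in a compact positive range (Teicher, 1963). The mixing weights may vary adversarially above $\alpha$. It also applies to two components with a fixed weight in $[\alpha,1/2-\alpha]$ and a common unknown symmetric noise law satisfying (1), since such univariate mixtures are identifiable (Hunter et al., 2007).

Recovering coefficients needs some condition on the design, by the hardness result above. For a fixed design, let $\Sigma=\frac1n\sum_tx_tx_t^\top$ and $\|\beta\|_n=\|\Sigma^{1/2}\beta\|$.

**Corollary 5.2 (Coefficient recovery).** *Let $k=2$, with centers $x_t^\top\beta_j^*$ and $\Sigma$ invertible. Suppose that, for some $c_1,c_2\ge1$, all vectors $\beta$ and symmetric matrices $F$ satisfy*
$$\frac1n\sum_t(x_t^\top\beta)^4\le c_1^4\|\beta\|_n^4,\qquad\|\Sigma^{1/2}F\Sigma^{1/2}\|_{\rm op}^2\le\frac{c_2^2}{n}\sum_t(x_t^\top Fx_t)^2.$$
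*From the predictions of Theorem 4.2 with $p=4$, two least-squares fits and one eigenvector computation give estimates such that, after relabeling,*
$$\mathbb E\max_j\|\widehat\beta_j-\beta_j^*\|_n\le17c_1c_2\,\mathcal R_n.$$

No separation is needed. For Gaussian covariates, the population versions of these conditions hold with $c_1=3^{1/4}$ and $c_2=1$.

## 6 CONCLUSION

For any fixed number of components, robust MLR with arbitrary covariates has the same limiting minimax error as a univariate mixture with known law. That error can be approached in polynomial time. Finding the best exponent for a given model and accuracy remains open, as does adapting to a noise scale of unbounded range.

## A AUXILIARY GEOMETRIC AND POLYNOMIAL RESULTS

Write $\Pi_N$ for the real polynomials of degree at most $N$ on $\mathbb R^h$, so $\dim\Pi_N=r$. In Lemmas A.2 and A.3, $\mu$ is any finitely supported probability measure with $S_\mu\succ0$, and $e,K,\nu$ are as in (8). The entries of $e$ form an orthonormal basis of $\Pi_N$ in $L^2(\mu)$.

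### A.1 The size of confusable families

**Lemma A.1.** *There is $L=L(\mathcal M,\delta_0)$ such that every $\delta_0$-confusable family meets at most $L$ cells.*

*Proof.* Compactness implies tightness. Hence some $u>0$ has $M(\{j\}\times[-u,u])\ge\alpha/2$ for all $j$ and all $M$ in the model. If $\pi\in\mathcal P_z$, every center of $z$ lies in $\{c:\pi([c-u,c+u])\ge\alpha/2\}$. This set contains at most $2/\alpha$ points that are pairwise more than $2u$ apart, so at most $2/\alpha$ intervals of length $4u$ cover it. The shape lies in a fixed compact set. A confusable family is therefore covered by boundedly many boxes of bounded size, and so is its $\delta_0$-neighborhood. ∎

### A.2 Polynomial minorants

**Lemma A.2.** *Let $f=\operatorname{Re}\sum_lc_l\overline{Q_l}/Q_l$ be a finite sum, where each $Q_l$ is a complex polynomial of degree at most $m\le N$ with no zero in $\mathbb R^h$, and $\sum_l|c_l|\le C_w$. There is a real symmetric matrix $W$ with*
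$$\|W\|_{\rm op}\le2C_w,\qquad e^\top We\le Kf\ \text{ on }\mathbb R^h,\qquad\operatorname{tr}W\ge r\Big(\int f\,d\nu-\frac{2C_whm}{N}\Big).$$

The function (10) has this form. Indeed, a monomial in Cayley transforms equals $\overline Q/Q$ for a product $Q$ of factors $\ell\pm\mathrm i$.

*Proof.* By additivity, consider one term $f=\operatorname{Re}(c\,\overline Q/Q)$. Let $\phi$ be a vector listing an orthonormal basis of $\Pi_{N-m}$ in $L^2(|Q|^2\mu)$. Define the complex matrix $U$ by $Ue=Q\phi$. Then
$$UU^*=\int|Q|^2\phi\phi^\top d\mu=I.$$
Hence $K_U:=\|Ue\|^2\le K$, and $\int K_U\,d\mu=\dim\Pi_{N-m}$. On $\mathbb R^h$,
$$e^\top\overline U^\top\overline Ue=\overline Q^{\,2}\|\phi\|^2=(\overline Q/Q)K_U.$$
Set
$$W=\operatorname{Re}(c\,\overline U^\top\overline U)-|c|\,(I-\operatorname{Re}U^*U).$$
Each of the two terms has norm at most $|c|$, and
$$e^\top We=fK_U-|c|(K-K_U)=Kf-(|c|+f)(K-K_U).$$
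Since $0\le|c|+f\le2|c|$, this is at most $Kf$. Integrating against $\mu$ gives
$$\operatorname{tr}W\ge r\int f\,d\nu-2|c|\,(r-\dim\Pi_{N-m}).$$
Finally, $\dim\Pi_{N-m}/r=\prod_{i=1}^h\big(1-\frac m{N+i}\big)\ge1-hm/N$. ∎

### A.3 Growth of the Christoffel polynomial

**Lemma A.3.** *Given $L$ and $0<\tau\le s$, there is an integer $m_0=m_0(L,s/\tau)$ with the following property. Let $\widetilde z\in\mathbb R^h$ and $T\ge36\sqrt h$. Let $G$ be a union of at most $L$ cells, each at Euclidean distance at least $Ts$ from $\widetilde z$. If $\nu(G^c)<m_0^{-h}/2$, then the average of $K$ over $\widetilde z+[-\tau,\tau]^h$ is at least $T^{N'}/(2r)$, where $N'=\lfloor N/m_0\rfloor$.*

The cells may lie at very different distances. The proof uses polynomials that vanish to geometrically increasing orders near successively farther cells.

*Proof.* Translate so that $\widetilde z=0$. Choose an integer $\gamma\ge1$ with $8s/\tau\le36^{2\gamma-1}$, and set $m_0=6^{L+1}\gamma$. Let $\|\cdot\|_\square$ be the $L^2$ norm for the uniform law on the cube $[-\tau,\tau]^h$. Order the cells by their distances $T_1s\le T_2s\le\cdots$ from $0$, and define
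$$Q_l(z)=\frac{T_l^2-\|z\|^2/s^2}{T_l^2-h}.$$
Each denominator is at least $T_l^2/2$, and $Q_l\ge1$ on the cube. On cell $l$ we have $T_l\le\|z\|/s\le T_l+1$, which gives
$$|Q_l|\le6/T_l\le T_l^{-1/2},\qquad|Q_{l'}|\le1\quad(l'>l),\qquad|Q_{l'}|\le T_l^2\quad(l'<l).$$

The orthonormal Legendre polynomial of degree $j$ is bounded at $u$ by $(4\max\{1,|u|\})^j$. Expanding $F\in\Pi_{N'}$ in the tensor Legendre basis therefore gives, on cell $l$,
$$|F|\le\sqrt r\,(8T_ls/\tau)^{N'}\|F\|_\square\le\sqrt r\,T_l^{2\gamma N'}\|F\|_\square.$$

Put $P=F\prod_lQ_l^{6^l\gamma N'}$. Its degree is at most $m_0N'\le N$, and $\|P\|_\square\ge\|F\|_\square$. In the resulting bound for $|P|$ on cell $l$, the total exponent of $T_l$ is
$$\gamma N'\Big(2\sum_{l'=0}^{l-1}6^{l'}-\frac{6^l}2\Big)\le-\frac{6^l\gamma N'}{10}\le-\frac{N'}2.$$
Thus $P^2\le rT^{-N'}\|P\|_\square^2$ on $G$. By Cauchy–Schwarz, $P^2\le K\int P^2d\mu$ everywhere.

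Suppose the cube average of $K$ is less than $T^{N'}/(2r)$. The last two bounds give $\int_GP^2d\mu\le\frac12\int P^2d\mu$ for every such $P$. These polynomials form a subspace of $\Pi_N$ of dimension $\dim\Pi_{N'}$. The squares of an $L^2(\mu)$-orthonormal basis of this subspace sum to at most $K$. Hence
$$\nu(G^c)\ge\frac{\dim\Pi_{N'}}{2r}=\frac12\prod_{i=1}^h\frac{N'+i}{N+i}\ge\frac{m_0^{-h}}2,$$
a contradiction. ∎

### A.4 The matrix update

**Lemma A.4.** *If $\eta\|W\|_{\rm op}\le1/2$, then $H_+\succ0$ in (11). For every $\theta=(B,b)$ with $z=Bx_t+b\in[-3R,3R]^h$,*
$$\Psi(\theta)^\top(H_+-H)\Psi(\theta)-\log\frac{\det H_+}{\det H}\le\eta\,e(z)^\top We(z)-\eta\operatorname{tr}W+\eta^2r\|W\|_{\rm op}^2.$$

*Proof.* The moment matrices in (7) form a compact convex set that contains a positive definite matrix. So a maximizer exists and has $S_\mu\succ0$. Differentiating the objective toward the point mass at $z$ gives
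$$K(z)-v(z)^\top S^{-1}v(z)\le r-\operatorname{tr}(S^{-1}S_\mu)\le\log\det S-\log\det S_\mu. \tag{13}$$

Let $Y=S_\mu^{-1/2}(I+\eta W)S_\mu^{-1/2}$ and $O=S^{-1/2}A_tH^{-1/2}$. Then $OO^\top=I$, and
$$H^{-1/2}H_+H^{-1/2}=I-O^\top O+O^\top S^{1/2}YS^{1/2}O.$$
Hence $H_+\succ0$ and $\det H_+/\det H=\det S\,\det(I+\eta W)/\det S_\mu$. Also,
$$\Psi^\top(H_+-H)\Psi=K+\eta\,e^\top We-v^\top S^{-1}v.$$
Combine these identities with (13) and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. ∎

## B PROOF OF THEOREM 4.1

We construct the tests, bound the potential of one layer, and analyze an answered round. The last subsection sums over layers.

### B.1 Construction of the tests

**Proposition B.1.** *There are $\tau\in(0,s]$ and tame functions $w_1,\dots,w_J$ satisfying (3) and (4).*

*Proof.* Write $c_a$, with $a=(i,j)$, for the $kJ$ centers of $\mathbf z$. Let $\Gamma(\mathbf z)$ list all differences $c_a-c_{a'}$ and all shape coordinates. Identify $\mathbb R\cup\{\infty\}$ with the circle by the Cayley transform, so that $\Gamma$ takes values in a torus. Let $\mathcal K$ be the closure of the image of the bad tuples.

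It suffices to prove the following local claim. Every $\zeta\in\mathcal K$ has an open neighborhood $\mathcal U$, a radius $\tau>0$, and tame functions $\psi_i$ that satisfy $\sum_i\psi_i\ge1$ and (4) whenever $\Gamma(\mathbf z)\in\mathcal U$.

Indeed, finitely many such neighborhoods $\mathcal U_l$ cover $\mathcal K$. Choose continuous $\varphi_l\ge0$ vanishing outside $\mathcal U_l$, with $\sum_l\varphi_l\ge1$ on $\mathcal K$. Then $w_i=\sum_l(\varphi_l\circ\Gamma)\psi_i^l$ satisfies (3) and (4), with $\tau$ the minimum of $s$ and the local radii.

Fix $\zeta=\lim_{g\to\infty}\Gamma(\mathbf z_g)$ with every $\mathbf z_g$ bad, and let $\lambda^i$ be the limiting shapes.

*An inadmissible shape.* Suppose some $\lambda^i$ has an infinite coordinate or an empty fiber. The shapes with nonempty fiber form a compact set, so (4) is vacuous for this $i$ when $\mathcal U$ and $\tau$ are small. Take $\psi_i=1$ and all other tests zero. From now on, all fibers $\mathcal M_{\lambda^i}$ are nonempty.

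*The limiting experiment.* Group the indices $a$ into clusters, placing two indices together when their limiting difference is finite. Choose a representative $a(I)$ in each cluster $I$. For $a\in I$, let $o_a$ be the limit of $c_a-c_{a(I)}$.

Let $X$ be the one-point compactification of a disjoint union of real lines, one for each cluster. Define a set $\mathcal C_i$ of laws on $X$ as follows. Draw from some $M\in\mathcal M_{\lambda^i}$. Send $(j,\xi)$ to the point $o_{(i,j)}+\xi$ on the line of the cluster containing $(i,j)$. On $\mathrm{out}$, draw from an arbitrary law on $X$. Each $\mathcal C_i$ is convex and weakly compact.

The sets $\mathcal C_i$ have no common member. If they had one, push it forward to $\mathbb R$ by sending $\infty$ to $0$ and translating line $I$ by the center $c_{a(I)}$ of $\mathbf z_g$. The result is a common response law for the tuple with centers $c_{a(I)}+o_a$ and shapes $\lambda^i$. For large $g$, that tuple is within $\delta_0$ of $\mathbf z_g$, contradicting badness.

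*Separation.* The product $\prod_i\mathcal C_i$ is therefore disjoint from the compact convex diagonal $\{(\pi,\dots,\pi)\}$, where $\pi$ ranges over all laws on $X$. The Hahn–Banach theorem gives $F_i\in C(X)$ with
$$\sum_i\max_{\pi\in\mathcal C_i}\int F_i\,d\pi<\min_X\sum_iF_i.$$
After adding constants, every maximum on the left is negative and the right side is positive. These strict inequalities survive small uniform perturbations. We may thus assume that each $F_i$ equals $F_i(\infty)$ outside a common bounded interval on each line. Rescale so that $\sum_iF_i\ge1$, and define
$$\psi_i(\mathbf z,y)=F_i(\infty)+\sum_I\big\{F_i(I,y-c_{a(I)})-F_i(\infty)\big\}.$$
These functions are tame. When $\Gamma(\mathbf z)$ is near $\zeta$, the translated intervals of different clusters are disjoint. Then $\psi_i(\mathbf z,\cdot)=F_i\circ\iota_{\mathbf z}$ for a single Borel map $\iota_{\mathbf z}:\mathbb R\to X$. In particular, $\sum_i\psi_i\ge1$.

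*Validity near the limit.* Suppose (4) fails for every neighborhood and radius. Then, for some $i$, there is a sequence of tuples $\mathbf z$ and states $z$ with $\Gamma(\mathbf z)\to\zeta$ and $z-z^i\to0$, together with laws in $\mathcal P_z$ under which $\psi_i(\mathbf z,\cdot)$ has positive mean.

Along a subsequence, the generating measures on $E$ converge to some $M\in\mathcal M_{\lambda^i}$, by compactness of $\mathcal M$. Along a further subsequence, the images of the outlier laws under $\iota_{\mathbf z}$ converge on $X$. The functions $\xi\mapsto\psi_i(\mathbf z,z_j+\xi)$ are uniformly bounded. They converge locally uniformly to $F_i(I,o_{(i,j)}+\xi)$, where $I\ni(i,j)$. By tightness, the means converge to $\int F_i\,d\pi$ for some $\pi\in\mathcal C_i$. This limit is negative, a contradiction. ∎

### B.2 The potential of one layer

Let $\rho$ be the law of $\theta=(B,b)$ obtained from $(B^*,b^*)$ by independent uniform perturbations. These have half-width $\tau/\sqrt d$ on each entry of $B^*$ and half-width $\tau$ on each entry of $b^*$. The law $\rho$ is used only in the analysis. On its support, $z=Bx_t+b$ satisfies $\|z-z_t\|_\infty\le2\tau$ and lies in $[-3R,3R]^h$. For a layer that receives round $t$, put
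$$\overline K_t=\mathbb E_\rho K(Bx_t+b).$$

**Proposition B.2.** *Suppose layer $l$ receives $n_l$ rounds and passes $n_{l+1}$ of them. Then*
$$\mathbb E\sum_{t\text{ received}}\frac{\overline K_t}r+8\,\mathbb En_{l+1}\le4\,\mathbb En_l+\Xi,\qquad\Xi=\frac{2ND}{\eta\kappa r}\log\frac{4R\sqrt d}\tau. \tag{14}$$

*Proof.* Let $\Sigma_\rho=\mathbb E_\rho\Psi\Psi^\top$ and $V(H)=\operatorname{tr}(H\Sigma_\rho)-\log\det H$. The entries of $\Psi$ have modulus at most one on the support of $\rho$, so $V(I)\le D$. Also, $\inf V=D+\log\det\Sigma_\rho$.

For the uniform law on an interval of half-length $u$, the monic orthogonal polynomial of degree $j$ has norm at least $(u/2)^j$. Tensor products of these polynomials arise from $\Psi$ by a unit triangular change of basis. Each coordinate of $\theta/(2R)$ has half-length at least $\tau/(2R\sqrt d)$. Therefore $\det\Sigma_\rho\ge(\tau/(4R\sqrt d))^{2ND}$, and
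$$V(I)-\inf V\le\eta\kappa r\,\Xi. \tag{15}$$

Consider a received round. We have $\eta\|W\|_{\rm op}\le2\eta C_w\le1/2$. Average Lemma A.4 over $\rho$, and then use Lemma A.2, (6), and $4\eta C_w^2=\kappa$. This gives
$$V(H_+)-V(H)\le\eta\,\mathbb E_\rho[Kf_{y_t}]-\eta r\Big(\int f_{y_t}\,d\nu-2\kappa\Big).$$

Whether the round is received, whether it is passed, and the objects $K$ and $\nu$ are all determined before $y_t$ is drawn. By (4) and (5), the conditional mean of $f_{y_t}(z)$ is at most $-\kappa$ whenever $\|z-z_t\|_\infty\le2\tau$. By (3), (5), and the passing rule,
$$\int f_{y_t}\,d\nu\ge g\ge8\kappa\,\mathbb I\{\text{pass}\}-2\kappa.$$
The conditional mean of $V(H_+)-V(H)$ is thus at most
$$-\eta\kappa r\big(\overline K_t/r+8\,\mathbb I\{\text{pass}\}-4\big).$$
Since $V-\inf V\ge0$, we may take expectations and sum over rounds. Applying (15) proves (14). ∎

### B.3 An answered round

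**Lemma B.3.** *If a layer answers in round $t$, then $1\le|Z_t|\le L$, the set $Z_t$ is $(\delta_0+s)$-confusable, and*
$$\Delta_t^p\le\delta_0^p\,(1+\overline K_t/r).$$

*Proof.* By (3), (5), and (9),
$$\nu^J(\text{bad})\le g+2\kappa<10\kappa<\vartheta^J. \tag{16}$$

Some $L$ cells carry mass greater than $1-\vartheta$. Otherwise, each of $J=L+1$ independent draws would avoid the cells of the earlier draws with conditional probability at least $\vartheta$. With probability at least $\vartheta^J$, the draws would occupy $L+1$ cells and so form a bad tuple, contradicting (16).

Every heavy cell is among these $L$ cells. The union $G$ of the heavy cells therefore satisfies
$$\nu(G^c)<\vartheta+L\vartheta=m_0^{-h}/2.$$
In particular, $1\le|Z_t|\le L$.

List the heavy cells, with repetitions to reach length $J$. Their product has $\nu^J$-mass at least $\vartheta^J$, so by (16) it contains a $\delta_0$-confusable tuple. Cells have diameter $s$, so $Z_t$ is $(\delta_0+s)$-confusable.

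The bound on $\Delta_t$ is trivial if $\Delta_t\le\delta_0$, so assume $\Delta_t>\delta_0$. The quantity $\overline K_t$ is a mean of averages of $K$ over cubes $\widetilde z+[-\tau,\tau]^h$, with $\|\widetilde z-z_t\|_\infty\le\tau\le s$. Each such $\widetilde z$ is at distance at least $\Delta_t-2s\ge\Delta_t/2$ from $G$. Apply Lemma A.3 with $T=\Delta_t/(2s)=36\sqrt h\,\Delta_t/\delta_0$. By (6),
$$\overline K_t\ge\frac{(36\Delta_t/\delta_0)^{N'}}{2r}\ge r\,(\Delta_t/\delta_0)^p.\qquad∎$$

### B.4 Completion of the proof

*Proof of Theorem 4.1.* A layer performs a bounded number of operations on matrices of order at most $D$, and solves problems of fixed size. This gives the running time. Part (i) follows from Lemma B.3, since $\delta_0+s\le\delta$.

Inequality (14) gives $\mathbb En_{l+1}\le\frac12\mathbb En_l+\Xi/8$, with $n_1=n$. Hence the expected number of abstentions is
$$\mathbb En_{\Lambda+1}\le n2^{-\Lambda}+\Xi/4\le1+\Xi.$$

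Summing (14) over layers shows that the expected total of $\overline K_t/r$, over all layers and received rounds, is at most $4n+\Lambda\Xi$. Lemma B.3 then yields
$$\mathbb E\sum_{t\text{ answered}}\Delta_t^p\le\delta_0^p(5n+\Lambda\Xi)\le\delta^pn+\Lambda\Xi.$$
Since $D\le(hd+h+1)^N$, parts (ii) and (iii) follow for sufficiently large $C$. ∎

## C PROOFS OF THEOREM 4.2 AND THE COROLLARIES

*Proof of Theorem 4.2.* (i) Run CORAL with accuracy $\delta/3$. In an answered round, the Lipschitz property gives $\operatorname{val}(Z_t)\le\omega+\delta/3$. Draw $a_t$ from a law within $\delta/3$ of optimal in (2). By Carathéodory's theorem, $|Z_t|+1$ atoms suffice, so this is a semialgebraic problem of fixed size. The conditional $L^p$ norm of $\mathcal L(a_t,z_t)$ is then at most $\omega+2\delta/3+\Delta_t$.

When CORAL abstains, predict $0$, at a loss of at most $2R$. Minkowski's inequality and Theorem 4.1 give
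$$\mathcal R_n\le\omega+\delta+(1+2R)\Big(\frac{d^C\log R\,\log n}n\Big)^{1/p}.$$
Enlarging $C$ proves (12).

(ii) Choose a confusable $Z$ with $\operatorname{val}(Z)>\omega'$ and a common law $\pi$. Let $R\ge\max_{z\in Z}\|z\|_\infty$. For each $z\in Z$, consider the instance with $B^*=0$, $b^*=z$, a constant covariate, and independent responses of law $\pi$. The observations have the same law in all these instances. The time-averaged law $P$ of the predictions is therefore the same as well. By (2), one of the instances has $\mathcal R_n\ge\operatorname{val}(Z)$. ∎

*Proof of Corollary 5.1.* We use two observations. First, two confusable states at Hausdorff distance $2u$ force $\omega\ge u$, by the triangle and Minkowski inequalities. Second, if some function of $\pi$ has loss at most $u$ at every $z$ with $\pi\in\mathcal P_z$, then $\omega\le u$.

(i) This is Huber's (1964) calculation. Let $u$ be the stated value. Every law in $\mathcal P_z$ dominates $(1-\epsilon)N(z,\sigma^2)$, so its median is within $u$ of $z$. Conversely, take $1-\epsilon$ times the maximum of the densities of $N(u,\sigma^2)$ and $N(-u,\sigma^2)$. This function integrates to one and defines a law in $\mathcal P_u\cap\mathcal P_{-u}$.

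(ii) Choose $c$ strictly between $\epsilon+p_{\rm tail}(u)$ and $\alpha(1-p_{\rm tail}(u))$. For $\pi\in\mathcal P_z$,
$$\pi\big(y<\min_jz_j-u\big)<c<\pi\big(y\le\min_jz_j+u\big).$$
The lower $c$-quantile is thus within $u$ of the smaller center. Likewise, the upper $c$-quantile is within $u$ of the larger center. Hence $\omega\le u$.

For bounded noise and $\epsilon<\alpha$, this gives $\omega\le\sigma$. The response $y\equiv0$ confuses $(\sigma,\sigma)$ with $(-\sigma,-\sigma)$, so equality holds. If $\alpha\le\min\{\epsilon,1/3\}$, consider the law with masses $\alpha,1-2\alpha,\alpha$ at $-T,0,T$. It confuses $(0,T)$ with $(0,-T)$ for every $T$, so $\omega=\infty$.

(iii) Apply the second observation with $u=0$, and the first for the converse. ∎

*Proof of Corollary 5.2.* Change coordinates so that $\Sigma=I$. Let $\varepsilon_t$ be the Hausdorff error of the prediction $(a_{t1},a_{t2})$, and put $\bar\varepsilon=(\frac1n\sum_t\varepsilon_t^4)^{1/4}$. Then $\mathbb E\bar\varepsilon\le\mathcal R_n$. The sorted predicted and true pairs differ by at most $\varepsilon_t$ in each coordinate. Write $\beta_\pm=\beta_1^*\pm\beta_2^*$.

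Least squares is an orthogonal projection. Regressing $a_{t1}+a_{t2}$ on $x_t$ therefore gives $\|\widehat\beta_+-\beta_+\|\le2\bar\varepsilon$. Next,
$$\big|(a_{t1}-a_{t2})^2-(x_t^\top\beta_-)^2\big|\le4\varepsilon_t|x_t^\top\beta_-|+4\varepsilon_t^2.$$
Regress $(a_{t1}-a_{t2})^2$ on $x_tx_t^\top$. By Cauchy–Schwarz and the design conditions, the resulting symmetric matrix $\widehat F$ satisfies
$$\|\widehat F-\beta_-\beta_-^\top\|_{\rm op}\le\zeta:=4c_2\big(c_1\bar\varepsilon\|\beta_-\|+\bar\varepsilon^2\big).$$

Let $\widehat\beta_-$ be a top unit eigenvector of $\widehat F$, multiplied by the square root of the positive part of its eigenvalue. Weyl's inequality gives $\|\widehat F-\widehat\beta_-\widehat\beta_-^\top\|_{\rm op}\le\zeta$. Relabel so that $\widehat\beta_-^\top\beta_-\ge0$, and put $u=\|\widehat\beta_--\beta_-\|$. Then
$$u\max\{u,\|\beta_-\|\}\le u\,\|\widehat\beta_-+\beta_-\|\le2\,\|\widehat\beta_-\widehat\beta_-^\top-\beta_-\beta_-^\top\|_{\rm op}\le4\zeta.$$
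If $u\ge\bar\varepsilon$, the right side is at most $32c_1c_2\bar\varepsilon\max\{u,\|\beta_-\|\}$. So $u\le32c_1c_2\bar\varepsilon$ in all cases. The estimates $(\widehat\beta_+\pm\widehat\beta_-)/2$ thus have error at most $17c_1c_2\bar\varepsilon$. Taking expectations completes the proof. ∎
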